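\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\tn}[1]{|#1|_{\T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
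\DeclareMathOperator{\SNR}{SNR}

\begin{document}
\title{\bf Exact rank aggregation on every comparison graph\\ when most comparisons are outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that most of the reported score differences between $n$ items are wrong, and that the wrong reports are biased in an unknown way. When can the scores still be computed? Spectral ranking approximates them if the comparison graph is Erd\H{o}s--R\'enyi and the outliers are uniform. We allow any graph and any independent errors, provided that on each edge the true difference is more likely than any other single value by a margin $\eta$. One graph parameter $\tau$, a minimum over partitions of the items, then determines the answer. A polynomial-time algorithm recovers all scores exactly, up to a shift, once $\eta^2\tau$ exceeds an absolute constant. Below a smaller constant, and for $\eta\le1/2$, no procedure can even identify the best item. So in this model the computational and minimax thresholds agree up to a constant on every graph. For Erd\H{o}s--R\'enyi graphs, the $O(\eta^{-2}n\log n)$ comparisons used by spectral ranking already determine the exact ranking. The proof rests on a div--curl inequality, which controls random circulations on a graph by its resistance diameter.
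\end{abstract}

\section{Introduction}

Items $1,\dots,n$ have unknown scores $r_1,\dots,r_n$. For each edge $e=(i,j)$ of a comparison graph $G=([n],E)$ we receive a number $H_e$, which is either $r_i-r_j$ or an outlier. On which graphs, and under how much corruption, can the ranking be found efficiently?

For such cardinal data, the counterpart of Kemeny's rule is to agree with as many comparisons as possible:
\begin{equation}\label{eq:kemeny}
\max_{x\in\R^n}\ \#\{e=(i,j)\in E:\ x_i-x_j=H_e\}.
\end{equation}
This is NP-hard, since it becomes Max-Cut when every edge is reported twice, with values $1$ and $-1$. The usual statistical substitute is the Erd\H{o}s--R\'enyi outliers (ERO) model~\cite{C16,DCT21}. There $G\sim G(n,p)$, and a comparison is correct with probability $\eta$ and uniform on a fixed interval otherwise. Zhong and Ling~\cite{ZL23} showed that spectral ranking approximates every score in this model once $\eta^2np\gtrsim\log n$, provided that the scores are well spread.

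Their result allows $\eta\to0$, but it relies on two features of the model: the outliers average to zero, and the graph is an excellent expander. Wrong reports may instead favor a competing ranking, and schedules are often local or split into leagues. We remove both requirements. We assume only that the true difference is the \emph{most likely} value of each comparison, by a margin $\eta$. For every graph we determine, up to an absolute constant, the margin needed for exact recovery, and we attain it in polynomial time.

\subsection{Related works}

Least squares and its Hodge-theoretic interpretation~\cite{JLYY11} apply to any graph, but they estimate the mean of the comparisons, and biased outliers move the mean. Truncated least squares~\cite{HLBH17} tolerates a limited fraction of arbitrary outliers, or outliers with a particular biased law, under conditions on the graph. For ordinal data from the Bradley--Terry model, there are recent entrywise guarantees on general and semi-random graphs~\cite{HLX26,LMS26,YM26}.

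Cardinal ranking is group synchronization~\cite{S11} over $\R$. For various groups, efficient exact recovery with a vanishing fraction of clean measurements is known on Erd\H{o}s--R\'enyi graphs with uniform or identically distributed errors~\cite{CC18,CGH14,HL26,LS22,LSL24}. On other graphs, efficient guarantees involve expansion~\cite{ABBS14,BH19} or a supply of short clean cycles~\cite{LS22}. Chen, Suh and Goldsmith~\cite{CSG16} studied arbitrary graphs with a known noise channel. They bounded the recovery threshold in terms of the minimum cut, using maximum likelihood decoding with no bound on the running time.

Several of our tools come from earlier work. Wrapping scores around a circle is the idea of Sync-Rank~\cite{C16}. Our convex program is a version of the unique games and non-unique games relaxations~\cite{BCSZ14,BCLS20}, whose exactness was recently studied in~\cite{CL26}. Effective resistance controls the fluctuations of random Laplacians, as in~\cite{SS11}. Subgraphs of small resistance diameter are supplied by a theorem of Alev, Anari, Lau and Oveis Gharan~\cite{AALO18}. Our noise condition is that of the plurality form of Condorcet's jury theorem~\cite{LG01}, and is a many-valued form of Massart noise~\cite{MN06}.

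The closest works are~\cite{ZL23} and~\cite{CSG16}. Compared with the first, we obtain exact recovery from the same number of samples, and we allow general graphs and outliers. Compared with the second, our algorithm is efficient and needs no knowledge of the noise law, and our threshold is tight up to a constant on every graph. To our knowledge, an efficient algorithm with this property was not known even for two labels with independent flips. The main new tool is Lemma~\ref{lem:divcurl}, a graph analogue of the div--curl estimates of compensated compactness~\cite{CLMS93}.

\subsection{Outline of the paper}

Section~\ref{s:prelim} describes the model and the algorithms. Section~\ref{s:main} states the results and explains the technique. Section~\ref{s:examples} gives examples and discusses the scope of the results. The proofs occupy Appendices~\ref{s:A} and~\ref{s:B}, and Appendix~\ref{s:C} lists the standard facts they use.

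\subsection{Notations}

We write $\mi=\sqrt{-1}$, $\T=\R/\Z$ and $\chi_k(y)=\exp(2\pi\mi ky)$. The distance from $y$ to the nearest integer is $\tn{y}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Graphs may have parallel edges but no loops, and each edge has a fixed orientation. For $e=(i,j)$ put $r_e=r_i-r_j$ and $b_e=\be_i-\be_j$. Let $B$ be the matrix with rows $b_e^\top$. The Laplacian is $L=B^\top B$, its pseudoinverse is $L^+$, and $L^{+/2}=(L^+)^{1/2}$. The matrices
\[
P=BL^+B^\top,\qquad Q=I-P
\]
are the orthogonal projections of $\R^E$ onto the \emph{gradients} (the range of $B$) and the \emph{circulations} (the kernel of $B^\top$). The \emph{resistance diameter} of a connected graph is
\[
R=\max_{i,j}\ (\be_i-\be_j)^\top L^+(\be_i-\be_j).
\]
For a partition $\cP$ of the vertices, $\cut(\cP)$ counts the edges between different parts. The graph $G/\cP$ has the parts as vertices and keeps exactly these edges.

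\section{Preliminaries}\label{s:prelim}

\subsection{The plurality model}

Let $G$ be a known connected graph with $n\ge2$ vertices and $m$ edges, and let $r\in\R^n$ be arbitrary. An edge is \emph{clean} if $H_e=r_e$, and an \emph{outlier} otherwise.

\begin{assumption}[Plurality with margin $\eta$]\label{as:plurality}
The comparisons $(H_e)_{e\in E}$ are independent, and
\[
\Pr(H_e=r_e)\ \ge\ \Pr(H_e=y)+\eta\qquad\text{for all }e\in E\text{ and all }y\ne r_e .
\]
\end{assumption}

The laws are unknown. They may differ from edge to edge, and may be chosen by an adversary who knows $G$ and $r$. Some positive margin is needed, because an equal mixture of two score vectors singles out neither.

Fix a failure probability $\delta\in(0,1/8]$ and set
\begin{equation}\label{eq:params}
\eps=\frac{\delta}{(10m)^3},\qquad w=\eps^3,\qquad N=2\lceil\eps^{-4}\rceil .
\end{equation}
An algorithm can read only finitely many digits, so it must be told how many matter. We give it a \emph{resolution}, meaning a number $\Delta>0$ such that
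\begin{equation}\label{eq:resolution}
\Pr(0<|H_e-H_e'|<\Delta)\le\eps^3\qquad\text{for all }e,
\end{equation}
where $H_e'$ is an independent copy of $H_e$. This does not restrict the noise, since every sufficiently small $\Delta$ satisfies~\eqref{eq:resolution}. For integer data one can take $\Delta=1$. The running time will depend on $\Delta$ only through the number of digits $b=\log(2+\max_e|H_e|/\Delta)$.

\subsection{Ranking algorithm}

\paragraph{Finding the clean comparisons.}
Draw $\omega$ uniformly from $[0,1/\Delta]$ and map each comparison to $\omega H_e\in\T$. This preserves additive relations and usually sends distinct values to separated points. Replace the equality test in~\eqref{eq:kemeny} by the Fej\'er kernel
\[
K(y)=\Big|\frac1N\sum_{k=0}^{N-1}\chi_k(y)\Big|^2=\sum_{|k|<N}a_k\chi_k(y),\qquad a_k=\frac{N-|k|}{N^2}.
\]
The weights $a_k$ sum to one. We optimize over probability measures $\mu_e$ on $\T$ and Hermitian matrices $X^k$, $|k|<N$:
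\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\sum_{e}s_e,\qquad s_e=\int K(y-\omega H_e)\,\mu_e(dy),\\
\text{subject to}\quad&X^k\succeq0,\quad X^k_{ii}=1,\quad X^k_{ij}=\int\chi_k\,d\mu_e\ \text{ for every edge }e=(i,j).
\end{aligned}
\end{equation}
Every $x\in\T^n$ gives a feasible point, with $\mu_e$ the point mass at $x_i-x_j$ and $X^k_{ij}=\chi_k(x_i-x_j)$. We call the one given by $x=\omega r$ the \emph{true point}. Only finitely many moments of the $\mu_e$ appear, so~\eqref{eq:sdp} is a semidefinite program of polynomial size; see Appendix~\ref{s:C}.

\begin{algorithm}[h]
\caption{Finding the clean comparisons}\label{alg:clean}
\begin{algorithmic}[1]
\State {\bf Input:} a connected graph, its comparisons, and $\omega$
\State Find a feasible point of~\eqref{eq:sdp} whose value is within $\eps$ of the optimum
\State {\bf Output:} the edges with $s_e>1/2$
\end{algorithmic}
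\end{algorithm}

\paragraph{Ranking by contraction.}
We will prove that Algorithm~\ref{alg:clean} succeeds when the resistance diameter is small. A general graph has a piece with this property. The next lemma is a consequence of~\cite{AALO18}, and we include a short proof in Appendix~\ref{ss:cluster}.

\begin{lemma}\label{lem:cluster}
Given a graph with $t$ vertices and $dt>0$ edges, one can find in deterministic polynomial time a connected induced subgraph with at least two vertices and resistance diameter at most $288/d$.
\end{lemma}

Once the score differences inside such a piece are known, the piece can be treated as a single item. Algorithm~\ref{alg:rank} repeats this step. Neither algorithm uses $\eta$.

\begin{algorithm}[h]
\caption{Ranking by contraction}\label{alg:rank}
\begin{algorithmic}[1]
\State {\bf Input:} $G$, $(H_e)$, $\delta$, $\Delta$
\State Draw $\omega$ uniformly from $[0,1/\Delta]$, and set $F=\emptyset$ and $\widehat r=0$
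\While{the partition $\cP$ into components of the forest $([n],F)$ has at least two parts}
\State Apply Lemma~\ref{lem:cluster} to $G/\cP$, obtaining a subgraph $G'$
\State Run Algorithm~\ref{alg:clean} on $G'$, with comparison $H_e-\widehat r_i+\widehat r_j$ on the edge $e=(i,j)$
\State Add to $F$ a spanning tree of $G'$ made of returned edges; stop if there is none
\State Update $\widehat r$ so that $\widehat r_i-\widehat r_j=H_e$ for all $e=(i,j)\in F$
\EndWhile
\State {\bf Output:} $\widehat r$ and the ranking it induces
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{s:main}

The graph enters through the parameter
\begin{equation}\label{eq:tau}
\tau=\tau_\delta(G)=\min_{|\cP|\ge2}\ \frac{\cut(\cP)}{|\cP|\,\log(|\cP|/\delta)} .
\end{equation}
To interpret it, suppose the scores are known within each of $t$ groups and only the offsets of the groups are missing. A comparison between groups may carry only about $\eta^2$ nats. Getting all $t$ offsets right requires about $\log(t/\delta)$ nats per group. The condition $\eta^2\tau\gtrsim1$ says that this budget is met for every grouping.

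\subsection{Exact recovery}

\begin{theorem}[\bf Exact recovery on every graph]\label{thm:main}
There is an absolute constant $C$ with the following property. If Assumption~\ref{as:plurality} holds and
\[
\eta^2\,\tau_\delta(G)\ge C,
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg:rank} returns $r$ exactly, up to a common shift. Its running time is polynomial in $m$, $1/\delta$ and $b$.
\end{theorem}

The same condition is necessary on every graph, for a much easier task and with unlimited computation.

\begin{theorem}[\bf Converse on every graph]\label{thm:converse}
Let $0<\eta\le1/2$. Suppose that some procedure identifies the item of highest score with probability at least $1-\delta$, for all distinct scores and all laws that satisfy Assumption~\ref{as:plurality} with resolution $1$. Then $\eta^2\,\tau_\delta(G)\ge1/60$.
\end{theorem}

Theorem~\ref{thm:main} comes from the following guarantee for a single convex program.

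\begin{theorem}[\bf Guarantee for Algorithm~\ref{alg:clean}]\label{thm:sdp}
Let $G$ have resistance diameter $R$, and let Assumption~\ref{as:plurality} hold with $\eta\ge1/m$. With probability at least
\[
1-\delta/2-2n^2\exp(-c_0\eta^2/R),\qquad c_0=2^{-21},
\]
Algorithm~\ref{alg:clean} returns exactly the clean edges, and these edges connect all the items.
\end{theorem}

We now compare with~\cite{ZL23}.

\begin{corollary}[\bf Erd\H{o}s--R\'enyi graphs]\label{cor:er}
Let $G\sim G(n,p)$ with $n\ge8$, and let Assumption~\ref{as:plurality} hold given $G$. If $\eta^2np\ge C'\log n$ for a large absolute constant $C'$, then Algorithm~\ref{alg:rank} with $\delta=1/n$ recovers $r$ up to a shift with probability at least $1-2/n$.
\end{corollary}

The ERO model, with outliers uniform on $[-M,M]$, has margin $\eta$ and resolution $\eps^3M$. For scores in $[-M,M]$ with mean $\bar r$, Zhong and Ling assume
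\[
\SNR=\sqrt{\frac{\eta^2np}{\log n}}\cdot\frac{\|r-\bar r\bone\|}{\sqrt n\,M}\gtrsim1 .
\]
They bound the relative $\ell_\infty$ error by $O(\SNR^{-1})$. For equally spaced scores, this misplaces each item by $O(n/\SNR)$ positions. The second factor in $\SNR$ is at most one, so their assumption, with a large enough constant, implies that of Corollary~\ref{cor:er}. Both errors can therefore be made zero, whatever the spread of the scores.

The method also applies to synchronization over cyclic groups.

\begin{corollary}[\bf Cyclic groups]\label{cor:cyclic}
Theorem~\ref{thm:main} holds for scores and comparisons in $\Z/q\Z$, with running time polynomial in $m$, $1/\delta$ and $q$. For $q=2$, with each comparison flipped independently with probability $(1-\eta)/2$ and $\eta\le1/2$, exact recovery of every $r$ with probability $1-\delta$ requires $\eta^2\tau_\delta(G)\ge1/60$.
\end{corollary}

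\subsection{Main technique: a Hodge decomposition of the noise}\label{ss:technique}

\paragraph{Proof sketch for Theorem~\ref{thm:sdp}.}
Translate $\mu_e$ by $-\omega r_e$, and replace $X^k_{ij}$ by $\chi_k(-\omega r_i)X^k_{ij}\chi_k(\omega r_j)$. This preserves feasibility, moves the true point to $x=0$, and replaces $\omega H_e$ by
\[
\theta_e=\omega(H_e-r_e)\in\T .
\]
We use these coordinates from now on. Put $\ell=1-K$, and measure the distance of a feasible point from the true point by
\[
D=\sum_e\int\ell\,d\mu_e .
\]
For fixed $\omega$, define the noise vectors $\alpha^k,\beta^k\in\R^E$ by
\[
\alpha^k_e+\mi\beta^k_e=\chi_k(\theta_e)-\E\chi_k(\theta_e).
\]
Write $X^k_e=X^k_{ij}$ for $e=(i,j)$. Expanding $K(y-\theta_e)=\sum_ka_k\cos(2\pi k(y-\theta_e))$ shows that the value of a feasible point, minus the value of the true point, equals $E_0+E_1+E_2+E_3$, where
\begin{equation}\label{eq:decomposition}
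\begin{aligned}
E_0&=\sum_e\int\big(\E K(y-\theta_e)-\E K(\theta_e)\big)\,\mu_e(dy),
&E_1&=\sum_ka_k\sum_e\alpha^k_e\,(\Re X^k_e-1),\\
E_2&=\sum_ka_k\sum_e(P\beta^k)_e\Im X^k_e,
&E_3&=\sum_ka_k\sum_e(Q\beta^k)_e\Im X^k_e .
\end{aligned}
\end{equation}
The margin gives $E_0\le-\eta D$, up to a negligible error. The term $E_1$ is a Laplacian with random weights, which matrix concentration bounds by a small multiple of $L$.

The difficulty is the noise $\beta^k$. It has size one on each edge, so a bound edge by edge cannot compete with the margin $\eta$. Its matrix does not annihilate constant vectors, so no multiple of $L$ dominates it. If clean comparisons were the majority, we could avoid this term by charging every outlier its worst case. Here they may be a vanishing minority.

We therefore split $\beta^k$ into a gradient and a circulation, and use a different constraint of~\eqref{eq:sdp} for each. The gradient $P\beta^k$ has entries of order $\sqrt{R\log n}$, so $E_2$ can be bounded edge by edge, using $\mu_e\ge0$. For $E_3$ we use $X^k\succeq0$ and the next lemma. For $c\in\R^E$ let
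\[
A(c)=\sum_{e=(i,j)}c_e\,(\be_i\be_j^\top-\be_j\be_i^\top).
\]

\begin{lemma}[\bf Div--curl inequality]\label{lem:divcurl}
Let $Q_e$ be the column of $Q$ indexed by $e$, and define the Hermitian matrix $T_e=\mi\,L^{+/2}A(Q_e)L^{+/2}$. On every connected graph,
\[
\sum_eT_e^2\ \preceq\ 4R\,I .
\]
\end{lemma}

The lemma involves neither the degrees nor the spectral gap. It makes $E_3$, like $E_1$ and $E_2$, of order $\sqrt{R\log n}\,D$. When $\sqrt{R\log n}\ll\eta$, every nearly optimal point therefore has $D$ close to zero.

\paragraph{Proof sketch for Theorem~\ref{thm:main}.}
When $t$ parts remain, Lemma~\ref{lem:cluster} and~\eqref{eq:tau} give a piece with $1/R\gtrsim\tau\log(t/\delta)$. The piece has at most $t$ vertices, so the round fails with probability at most $2t^2(\delta/t)^5$. These probabilities are summable in $t$. It is essential here that the term $2n^2\exp(-c_0\eta^2/R)$ involves neither the number of edges nor the number of frequencies.

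\section{Examples and scope}\label{s:examples}

\paragraph{Biased outliers.}
Fix any decoy scores $r'$. Let $H_e=r_e$ with probability $\eta<1/2$, and otherwise let $H_e=r'_e+Z_e$, where $Z_e$ is uniform on a short interval centered at zero. The mean of $H_e$ is the score difference of $\eta r+(1-\eta)r'$, and its median is close to $r'_e$. Methods based on either one, including spectral ranking, aim at the wrong scores however much data is available. Assumption~\ref{as:plurality} holds with margin $\eta$.

\paragraph{Networks.}
Let $\kappa$ be the edge connectivity. Every partition has $\cut(\cP)\ge\kappa|\cP|/2$, so
\begin{equation}\label{eq:kappa}
\frac{\kappa}{2\log(n/\delta)}\ \le\ \tau_\delta(G)\ \le\ \frac{\kappa}{2\log(2/\delta)} .
\end{equation}
The lower bound is attained by every $\kappa$-regular, $\kappa$-edge-connected graph. For instance, a ring on which each item meets its $O(\eta^{-2}\log n)$ nearest neighbors is as good as a random graph of the same degree, although its spectral gap is tiny. For constant $\delta$, the upper bound is attained up to a constant by two cliques of size $n/2$ joined by $\kappa\le n/\log n$ edges. There $O(\eta^{-2})$ comparisons between the cliques suffice. Thus edge connectivity alone does not determine the threshold.

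\paragraph{Scope.}
Theorem~\ref{thm:converse} is a minimax statement, and particular laws can be statistically easier. With atomless outliers, exhaustive search for cycles of sum zero succeeds as soon as the clean graph is $2$-edge-connected. As in the ERO model, clean comparisons are exact. Noise on them is covered if the scores lie on a known grid and the rounded comparisons retain a margin. Finally, we have not optimized constants or exponents, and the algorithm is far slower than an eigenvector computation.

\appendix

\section{Proof of Theorem~\ref{thm:sdp}: finding the clean comparisons}\label{s:A}

In this appendix the graph is connected, with $n\ge2$ vertices and \emph{at most} $m$ edges, and $\eta\ge1/m$. We use the notation of Section~\ref{ss:technique}.

\subsection{The expected objective}

\begin{lemma}\label{lem:fejer}
We have $0\le K\le1$ and $K(1/2)=0$. Moreover,
\[
K(y)\le\eps\quad\text{if }\tn y\ge w/2,\qquad\qquad|\chi_k(y)-1|^2\le32\,\ell(y)\quad\text{if }|k|<N.
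\]
\end{lemma}

\begin{proof}
Summing the geometric series gives $K(y)=\sin^2(\pi Ny)/(N\sin\pi y)^2\le(2N\tn y)^{-2}$. Since $N$ is even and $Nw\ge1/\eps$, this proves all claims but the last.

Let $c=N^{-1}\sum_{j=0}^{N-1}\chi_j(y)$, so that $\sum_{j=0}^{N-1}|\chi_j(y)-c|^2=N\ell(y)$. For $0\le k\le N/2$,
\[
(N-k)\,|\chi_k(y)-1|^2=\sum_{j=0}^{N-k-1}|\chi_{j+k}(y)-\chi_j(y)|^2\le4N\ell(y),
\]
so $|\chi_k(y)-1|^2\le8\ell(y)$. Every $|k|<N$ is a sum of two integers in $[0,N/2]$, and the triangle inequality finishes the proof.
\end{proof}

Call $\omega$ \emph{separating} if, for every edge $e$,
\begin{equation}\label{eq:separating}
\Pr\big(H_e\ne H_e',\ \tn{\omega(H_e-H_e')}\le w\big)\le\eps^2,
\end{equation}
where $\omega$ is held fixed. Call an outlier \emph{masked} if $\tn{\theta_e}\le w$. Let $\nu_e=\Pr(H_e=r_e)\ge\eta$, and write
\[
\E K(y-\theta_e)=\nu_eK(y)+g_e(y),\qquad g_e(y)=\E\big[K(y-\theta_e)\mathbf 1\{H_e\ne r_e\}\big].
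\]

\begin{lemma}\label{lem:hash}
With probability at least $1-\delta/2$, $\omega$ is separating and no outlier is masked. For every separating $\omega$,
\begin{equation}\label{eq:g}
g_e(y)\le2\eps\quad\text{if }\tn y\le w/2,\qquad\qquad g_e(y)\le(\nu_e-\eta)\ell(y)+3\eps\quad\text{for all }y.
\end{equation}
\end{lemma}

\begin{proof}
If $|x|\ge\Delta$, then $\omega x$ is uniform on an interval of length at least one, so $\Pr(\tn{\omega x}\le w)\le4w$. By~\eqref{eq:resolution}, the left side of~\eqref{eq:separating} has mean at most $5\eps^3$ over $\omega$. By Markov's inequality and a union bound, $\omega$ is separating with probability at least $1-5m\eps$.

Fix a separating $\omega$. The event in~\eqref{eq:separating} occurs when $H_e$ is a masked outlier and $H'_e=r_e$. Hence $e$ is masked with probability at most $\eps^2/\eta\le\eps$. The first claim follows because $6m\eps\le\delta/2$.

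If $\tn y\le w/2$, every unmasked outlier has $K(y-\theta_e)\le\eps$. Thus $g_e(y)\le2\eps$, which gives both bounds in~\eqref{eq:g} for such $y$.

Now let $\tn y>w/2$, and put $u=\Pr(H_e\ne r_e,\ \tn{\theta_e-y}\le w/2)$. Each value other than $r_e$ has probability at most $\nu_e-\eta$. So two independent copies both satisfy this event, and differ, with probability at least $u^2-u(\nu_e-\eta)$. By~\eqref{eq:separating} this is at most $\eps^2$, which forces $u\le\nu_e-\eta+\eps$. Therefore $g_e(y)\le u+\eps\le\nu_e-\eta+2\eps$. Since $\ell(y)\ge1-\eps$, the second bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}

Let $S_e=L^{+/2}b_eb_e^\top L^{+/2}$, and define
\begin{equation}\label{eq:Lambda}
W_k=\sum_e\big(-\alpha^k_eS_e+\beta^k_eT_e\big),\qquad
\Lambda_k=2\|P\beta^k\|_\infty+16\lambda_{\max}(W_k),\qquad
\Lambda=\sum_ka_k\Lambda_k .
\end{equation}
Note that $\lambda_{\max}(W_k)\ge0$, because $W_k\bone=0$.

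\begin{lemma}\label{lem:tail}
For every fixed $\omega$, $\ \Pr(\Lambda>\eta/2)\le2n^2\exp(-c_0\eta^2/R)$.
\end{lemma}

Lemma~\ref{lem:tail} is proved in Appendix~\ref{ss:tail}. Theorem~\ref{thm:sdp} follows from it, Lemma~\ref{lem:hash}, and the next deterministic statement.

\begin{proposition}\label{prop:det}
Suppose that $\omega$ is separating, no outlier is masked, and $\Lambda\le\eta/2$. Then Algorithm~\ref{alg:clean} returns exactly the clean edges, and they connect all vertices.
\end{proposition}

\begin{proof}
Take any feasible point. We bound the terms in~\eqref{eq:decomposition}.

\medskip\noindent{\bf Estimation of $E_0$.}
The integrand equals $-\nu_e\ell(y)+g_e(y)-g_e(0)$. By~\eqref{eq:g} it is at most $-\eta\ell(y)+3\eps$. Hence $E_0\le-\eta D+3m\eps$.

\medskip\noindent{\bf Estimation of $E_2$.}
We have $E_2=\sum_e\int\gamma_e\,d\mu_e$, where
\[
\gamma_e(y)=\sum_ka_k(P\beta^k)_e\sin(2\pi ky)=\sum_{f\in E}P_{ef}h_f(y),\qquad h_f(y)=\sum_ka_k\beta^k_f\sin(2\pi ky).
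\]
If $\tn y>w/2$, then $\ell(y)\ge1/2$, and so $|\gamma_e(y)|\le2\ell(y)\sum_ka_k\|P\beta^k\|_\infty$.

Suppose instead that $\tn y\le w/2$. The function $h_f$ is the odd part of $K(y-\theta_f)-\E K(y-\theta_f)$. Since $K$ is even, it is also the odd part of
\[
K(y-\theta_f)\mathbf 1\{H_f\ne r_f\}-g_f(y).
\]
At $y$ and at $-y$ this expression lies in $[-2\eps,\eps]$, by~\eqref{eq:g} and because no outlier is masked. Hence $|h_f(y)|\le2\eps$. As $|P_{ef}|\le1$, we get $|\gamma_e(y)|\le2m\eps$. Combining the two cases,
\[
E_2\le2D\sum_ka_k\|P\beta^k\|_\infty+2m^2\eps .
\]

\medskip\noindent{\bf Estimation of $E_1$ and $E_3$.}
For Hermitian $X$ with unit diagonal,
\[
\tr(b_eb_e^\top X)=2-2\Re X_e,\qquad \tr(\mi A(c)X)=2\sum_ec_e\Im X_e .
\]
Since $A(Q_e)\bone=B^\top Q_e=0$ and $A(Q_e)$ is antisymmetric, we have $\mi A(Q_e)=L^{1/2}T_eL^{1/2}$. Likewise $b_eb_e^\top=L^{1/2}S_eL^{1/2}$. Using $Q\beta^k=\sum_e\beta^k_eQ_e$ and $X^k\succeq0$, we obtain
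\[
E_1+E_3=\frac12\sum_ka_k\tr\big(W_kL^{1/2}X^kL^{1/2}\big)\le\frac12\sum_ka_k\lambda_{\max}(W_k)\tr(LX^k).
\]
By Lemma~\ref{lem:fejer}, $\tr(LX^k)=\sum_e\int|\chi_k-1|^2d\mu_e\le32D$ for every $k$. Thus
\[
E_1+E_3\le16D\sum_ka_k\lambda_{\max}(W_k).
\]

\medskip\noindent{\bf Conclusion.}
Adding the bounds gives
\[
E_0+E_1+E_2+E_3\le(\Lambda-\eta)D+5m^2\eps\le-\frac\eta2D+5m^2\eps .
\]
So every feasible point whose value is at least that of the true point minus $m\eps$ satisfies
\begin{equation}\label{eq:Dsmall}
D\le\frac{12m^2\eps}{\eta}\le12m^3\eps<\frac1{100}.
\end{equation}
This applies to the point found by Algorithm~\ref{alg:clean}. A clean edge has $s_e=1-\int\ell\,d\mu_e>0.99$. An outlier has $\tn{\theta_e}>w$, so for each $y$ one of $K(y)$ and $K(y-\theta_e)$ is at most $\eps$. Therefore $K(y-\theta_e)\le\ell(y)+\eps$, and $s_e<0.02$. The output is thus the set of clean edges.

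Finally, suppose that no clean edge leaves some nonempty proper vertex set $U$. Consider the feasible point given by $x=\frac12\bone_U$. It differs from the true point only on edges leaving $U$. These are unmasked outliers, so each loses at most $K(\theta_e)\le\eps$ in the objective. But there is at least one such edge and $\ell(1/2)=1$, so $D\ge1$. This contradicts~\eqref{eq:Dsmall}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:divcurl}}

For $v\in\R^n$, let $M_v$ be the diagonal matrix on $\R^E$ whose entry at $(i,j)$ is $(v_i+v_j)/2$. Write $\circ$ for the entrywise product. The following two identities can be checked one edge at a time:
\begin{align}
A(c)v&=2B^\top M_vc-v\circ B^\top c,\label{eq:div}\\
B(v\circ\phi)&=M_vB\phi+M_\phi Bv.\label{eq:leibniz}
\end{align}
We have $B^\top Q_e=0$ and $\|L^{+/2}B^\top z\|=\|Pz\|$ for all $z$. So~\eqref{eq:div} gives
\begin{equation}\label{eq:transpose}
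\sum_e\|L^{+/2}A(Q_e)v\|^2=4\|PM_vQ\|_F^2=4\|QM_vP\|_F^2,
\end{equation}
where the last step is transposition.

The column of $P$ indexed by $e$ is $B\phi_e$, where $\phi_e$ is the potential $L^+b_e$, shifted to vanish at vertex $1$. For every vertex $i$,
\begin{equation}\label{eq:potentials}
\sum_e\phi_e(i)^2=\sum_e\big((\be_i-\be_1)^\top L^+b_e\big)^2=(\be_i-\be_1)^\top L^+(\be_i-\be_1)\le R .
\end{equation}
Since $QB=0$, identity~\eqref{eq:leibniz} gives $QM_vB\phi_e=-QM_{\phi_e}Bv$. This moves the gradient from $\phi_e$ to $v$. By~\eqref{eq:potentials},
\[
\|QM_vP\|_F^2\le\sum_e\|M_{\phi_e}Bv\|^2
=\sum_{f=(i,j)}(v_i-v_j)^2\sum_e\Big(\frac{\phi_e(i)+\phi_e(j)}2\Big)^2\le R\,v^\top Lv .
\]
Taking $v=L^{+/2}x$ in~\eqref{eq:transpose} yields $\sum_e\|T_ex\|^2\le4R\|x\|^2$ for all real $x$. The matrix $\sum_eT_e^2$ is real and symmetric, so this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:tail}}\label{ss:tail}

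Fix $k$. The variables $\beta^k_f$ are independent and centered, and each lies in an interval of length $2$. Also $\sum_fP_{ef}^2=P_{ee}=b_e^\top L^+b_e\le R$. Up to sign, a row of $P$ depends only on the endpoints of its edge, so there are at most $\binom n2$ rows to consider. By Theorem~\ref{thm:hoeffding},
\[
\Pr(\|P\beta^k\|_\infty\ge s)\le n(n-1)\exp\Big(-\frac{s^2}{2R}\Big).
\]

The summands of $W_k$ are independent, centered and Hermitian. We have $(\alpha^k_e)^2+(\beta^k_e)^2\le4$, and for Hermitian $S,T$ and real $\alpha,\beta$,
\[
(-\alpha S+\beta T)^2+(\beta S+\alpha T)^2=(\alpha^2+\beta^2)(S^2+T^2).
\]
So the square of the summand indexed by $e$ is at most $4(S_e^2+T_e^2)$. Now $\sum_eS_e^2=\sum_eP_{ee}S_e\preceq RI$, and $\sum_eT_e^2\preceq4RI$ by Lemma~\ref{lem:divcurl}. Theorem~\ref{thm:matrix} with $\sigma^2\le20R$ gives
\[
\Pr(\lambda_{\max}(W_k)\ge s)\le n\exp\Big(-\frac{s^2}{160R}\Big).
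\]

If $\Lambda_k\ge s$, then $\|P\beta^k\|_\infty\ge s/4$ or $\lambda_{\max}(W_k)\ge s/32$. Hence $\Pr(\Lambda_k\ge s)\le n^2\exp(-s^2/(2^{18}R))$, and
\[
\E\exp\Big(\frac{\Lambda_k^2}{2^{19}R}\Big)\le1+\int_1^\infty\frac{n^2}{u^2}\,du\le2n^2 .
\]
By convexity, the average $\Lambda=\sum_ka_k\Lambda_k$ satisfies the same bound, with no union bound over frequencies. Markov's inequality at $\Lambda=\eta/2$ completes the proof.\qed

\section{Proofs for general graphs}\label{s:B}

\subsection{Proof of Lemma~\ref{lem:cluster}}\label{ss:cluster}

As in~\cite{AALO18}, we split along level sets of electrical potentials until all of them expand mildly. Let $x(S)$ be the number of edges inside $S$, divided by $d$. Put $\psi(x)=x+x^{2/3}$, and call $S$ \emph{dense} if $\psi(x(S))>|S|-1$. The whole vertex set is dense, and no singleton is.

Split a dense set into nonempty sets $U$ and $U'$, with $x=x(U)\le x'=x(U')$ and with $dy$ edges between them. We claim that
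\begin{equation}\label{eq:expand}
\text{if neither $U$ nor $U'$ is dense, then}\quad 6y\ge\max(1,x+y)^{2/3}.
\end{equation}
Indeed, in that case $\psi(x+x'+y)>\psi(x)+\psi(x')+1$. As $\psi$ is subadditive and $x\le x'$,
\[
\psi(y)>1+x^{2/3}+x'^{2/3}-(x+x')^{2/3}\ge1+(2-2^{2/3})x^{2/3}\ge1+\tfrac13x^{2/3}.
\]
Since $y^{2/3}\le(2y+1)/3$, it follows that $5y>2+x^{2/3}$. Hence $6y\ge1$ and $(x+y)^{2/3}\le x^{2/3}+y^{2/3}\le6y$, which proves~\eqref{eq:expand}.

Start with $S$ equal to the whole vertex set. If the graph induced on $S$ is disconnected, split off a component. Then $y=0$, so one side is dense, and we replace $S$ by it. If the graph is connected, compute its potentials $\phi=L^+(\be_u-\be_v)$ for all distinct $u,v\in S$, and examine all the cuts $\{\phi>s\}$. If one of them has a dense side that is a proper subset, replace $S$ by that side. After fewer than $t$ replacements we reach a connected dense set $S$ on which all these cuts satisfy the inequality in~\eqref{eq:expand}.

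Fix $u,v\in S$ and their potential $\phi$. Their effective resistance is $\phi(u)-\phi(v)$. View each edge inside $S$ as a segment of mass $1/d$, and extend $\phi$ linearly along it. Let $z(s)$ be the mass on which $\phi>s$. The function $z$ is nonincreasing and piecewise linear, possibly with jumps.

Let $s\in(\phi(v),\phi(u))$ differ from all vertex values, and let $dy$ edges cross level $s$. They carry total current one, that is, the numbers $|\phi(i)-\phi(j)|$ on these edges sum to $1$. By Cauchy--Schwarz and~\eqref{eq:expand},
\[
-z'(s)=\frac1d\sum_{(i,j)\text{ crossing }s}\frac1{|\phi(i)-\phi(j)|}\ \ge\ d\,y^2\ \ge\ \frac d{36}\max\big\{1,\ \min(z(s),\,x(S)-z(s))\big\}^{4/3}.
\]
The last step uses that the mass on either side of the level is at most that of the edges inside this side, plus $y$. Integrating,
\[
\phi(u)-\phi(v)\le\frac{72}d\int_0^\infty\max(1,z)^{-4/3}\,\mathrm{d}z=\frac{288}d .
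\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $C=1440/c_0$. Since $\tau\le m$, the hypothesis implies $\eta\ge1/m$.

Each round of Algorithm~\ref{alg:rank} merges the vertices of a subgraph chosen from $G/\cP$ alone. So the partitions $\cP_1,\cP_2,\dots$ and the subgraphs $G_1,G_2,\dots$ of a complete run are determined by $G$ and do not depend on the data. The numbers $t_h=|\cP_h|\ge2$ are distinct. The graph $G_h$ has at most $t_h$ vertices, and by Lemma~\ref{lem:cluster} its resistance diameter satisfies
\[
R_h\le\frac{288\,t_h}{\cut(\cP_h)}\le\frac{288}{\tau\log(t_h/\delta)}\le\frac{c_0\eta^2}{5\log(t_h/\delta)} .
\]
Let $\Lambda^{(h)}$ be the quantity~\eqref{eq:Lambda} for the graph $G_h$, formed from the original phases $\theta_e=\omega(H_e-r_e)$ on its edges. By Lemma~\ref{lem:tail},
\[
\Pr\big(\Lambda^{(h)}>\eta/2\text{ for some }h\big)\le\sum_{t\ge2}2t^2(\delta/t)^5\le\delta/2 .
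\]
Apply Lemma~\ref{lem:hash} once, to $G$. With probability at least $1-\delta$, $\omega$ is separating, no outlier is masked, and $\Lambda^{(h)}\le\eta/2$ for all $h$. Assume this event.

We show by induction that $F$ contains only clean edges. If this holds before round $h$, then $r-\widehat r$ is constant on each part of $\cP_h$. Regard these constants as the scores of the vertices of $G_h$. The comparison passed to Algorithm~\ref{alg:clean} on $e=(i,j)$, minus the corresponding score difference, is
\[
(H_e-\widehat r_i+\widehat r_j)-\big((r_i-\widehat r_i)-(r_j-\widehat r_j)\big)=H_e-r_e .
\]
In the coordinates of Section~\ref{ss:technique}, the program on $G_h$ therefore has the original phases $\theta_e$. By Proposition~\ref{prop:det}, the returned edges are clean and connect $G_h$. This completes the induction. At the end $F$ is a spanning tree of clean edges, so $\widehat r-r$ is constant.

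There are fewer than $n$ rounds, and each takes polynomial time by Lemma~\ref{lem:cluster} and Appendix~\ref{s:C}. The phases and the numbers $s_e$ are needed only to inverse polynomial accuracy. Thus $O(b+\log(m/\delta))$ digits of $\omega\Delta$ and of each $H_e/\Delta$ suffice to find the tree.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $\cP=\{V_1,\dots,V_t\}$ attain the minimum in~\eqref{eq:tau}, with item $n$ in $V_t$. Define
\[
r^{0}_i=\frac i{2n},\qquad r^{a}=r^{0}+\bone_{V_a}\quad(1\le a<t).
\]
The best item lies in $V_t$ under $r^0$, and in $V_a$ under $r^a$. For $0\le a<t$, let $\Pr_a$ be the law under which, independently for each edge, $H_e=r^a_e$ with probability $\eta$, and otherwise $H_e$ is uniform on $r^0_e+\{-1,0,1\}$. This three-point set contains $r^a_e$. So the true value has probability $(1+2\eta)/3$ and the other two have probability $(1-\eta)/3$. The margin is $\eta$, and $1$ is a resolution.

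The laws $\Pr_a$ and $\Pr_0$ differ only on the edges leaving $V_a$. Each such edge contributes
\[
\eta\log\frac{1+2\eta}{1-\eta}\le6\eta^2
\]
to the Kullback--Leibler divergence. Hence $\sum_{a=1}^{t-1}\mathrm{KL}(\Pr_a\|\Pr_0)\le12\eta^2\cut(\cP)$.

Let $p_a$ be the probability under $\Pr_0$ that the procedure names an item of $V_a$. Then $\sum_{a=1}^{t-1}p_a\le\delta$. Under $\Pr_a$ the same event has probability at least $7/8$. By data processing, $\mathrm{KL}(\Pr_a\|\Pr_0)\ge\frac78\log(1/p_a)-\log2$. Average over $a$ and apply Jensen's inequality. Using $t-1\ge t/2$ and $t/\delta\ge16$, we get
\[
\frac{24\eta^2\cut(\cP)}t\ \ge\ \frac78\log\frac{t-1}\delta-\log2\ \ge\ \frac{13}{32}\log\frac t\delta .
\]
Thus $\eta^2\tau\ge13/768>1/60$.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:er}]
A set of $s\le n/2$ vertices has at least $snp/2$ boundary edges in expectation. By Chernoff's inequality, it has fewer than $np/4$ with probability at most $\exp(-snp/16)$. If $np\ge48\log n$, a union bound gives $\kappa\ge np/4$ with probability at least $1-1/n$. Then~\eqref{eq:kappa} gives $\tau_{1/n}(G)\ge np/(16\log n)$, and Theorem~\ref{thm:main} applies with $C'=16C$.
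\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cyclic}]
Take $\omega=1/q$, which embeds $\Z/q\Z$ in $\T$. Replace $\eps$ by $\min(\eps,1/(2q))$ in~\eqref{eq:params}; the proofs use only an upper bound on $\eps$. Then $w<1/q$, so $\omega$ is separating and no outlier is masked. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

For the converse, repeat the proof of Theorem~\ref{thm:converse} with $r^0=0$ and $r^a=\bone_{V_a}$ for $1\le a<t$. These vectors are distinct modulo shifts, since they all vanish on $V_t$. Let $p_a$ be the probability under $\Pr_0$ of returning $r^a$. Each edge leaving $V_a$ now contributes $\eta\log\frac{1+\eta}{1-\eta}\le6\eta^2$, and the same computation applies.
\end{proof}

\section{Concentration inequalities and semidefinite programming}\label{s:C}

\begin{theorem}[Hoeffding~\cite{H63}]\label{thm:hoeffding}
Let $Z_f$ be independent centered real random variables, with $Z_f$ lying in an interval of length $l_f$. Then $\Pr(|\sum_fZ_f|\ge s)\le2\exp(-2s^2/\sum_fl_f^2)$ for all $s\ge0$.
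\end{theorem}

\begin{theorem}[Matrix Hoeffding~{\cite[Theorem 1.3]{T12}}]\label{thm:matrix}
Let $Z_e$ be independent centered Hermitian $n\times n$ matrices with $Z_e^2\preceq V_e$ almost surely, where the $V_e$ are fixed. Let $\sigma^2=\|\sum_eV_e\|$. Then $\Pr(\lambda_{\max}(\sum_eZ_e)\ge s)\le n\exp(-s^2/(8\sigma^2))$ for all $s\ge0$.
\end{theorem}

\begin{theorem}[Carath\'eodory--Toeplitz; see~\cite{GS58}]\label{thm:toeplitz}
Let $c_0=1$ and $c_{-k}=\overline{c_k}$ for $|k|<N$. There is a probability measure $\mu$ on $\T$ with $\int\chi_k\,d\mu=c_k$ for all $|k|<N$ if and only if the matrix $(c_{k-k'})_{0\le k,k'<N}$ is positive semidefinite.
\end{theorem}

In~\eqref{eq:sdp} we may take $X^0=\bone\bone^\top$ and $X^{-k}=\overline{X^k}$. By Theorem~\ref{thm:toeplitz}, the measures can be replaced by one Toeplitz constraint per edge. The quantities $s_e=\sum_ka_k\chi_k(-\omega H_e)X^k_e$ are linear in the off-diagonal entries of $X^1,\dots,X^{N-1}$. At every feasible point these entries have modulus at most one. Conversely, any entries of modulus at most $1/\max(n,N)$ are feasible, by diagonal dominance. The ellipsoid method~\cite{GLS88} therefore finds a feasible point within $\eps$ of the optimum in time polynomial in $m$, $N$ and $\log(1/\eps)$.

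\begin{thebibliography}{99}\small

\bibitem{ABBS14} E.~Abbe, A.~S.~Bandeira, A.~Bracher, and A.~Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. \emph{IEEE Trans. Netw. Sci. Eng.}, 1, 2014.

\bibitem{AALO18} V.~L.~Alev, N.~Anari, L.~C.~Lau, and S.~Oveis Gharan. Graph clustering using effective resistance. In \emph{ITCS}, 2018.

\bibitem{BCSZ14} A.~S.~Bandeira, M.~Charikar, A.~Singer, and A.~Zhu. Multireference alignment using semidefinite programming. In \emph{ITCS}, 2014.

\bibitem{BCLS20} A.~S.~Bandeira, Y.~Chen, R.~R.~Lederman, and A.~Singer. Non-unique games over compact groups and orientation estimation in cryo-EM. \emph{Inverse Problems}, 36, 2020.

\bibitem{BH19} K.~Bello and J.~Honorio. Exact inference in structured prediction. In \emph{NeurIPS}, 2019.

\bibitem{CC18} Y.~Chen and E.~J.~Cand\`es. The projected power method: an efficient algorithm for joint alignment from pairwise differences. \emph{Comm. Pure Appl. Math.}, 71, 2018.

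\bibitem{CGH14} Y.~Chen, L.~Guibas, and Q.~Huang. Near-optimal joint object matching via convex relaxation. In \emph{ICML}, 2014.

\bibitem{CSG16} Y.~Chen, C.~Suh, and A.~J.~Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{CL26} D.~Cifuentes and Z.~Li. On the exactness of non-unique game SDP over finite groups. arXiv:2611.36591, 2026.

\bibitem{CLMS93} R.~Coifman, P.-L.~Lions, Y.~Meyer, and S.~Semmes. Compensated compactness and Hardy spaces. \emph{J. Math. Pures Appl.}, 72, 1993.

\bibitem{C16} M.~Cucuringu. Sync-Rank: robust ranking, constrained ranking and rank aggregation via eigenvector and SDP synchronization. \emph{IEEE Trans. Netw. Sci. Eng.}, 3, 2016.

\bibitem{DCT21} A.~d'Aspremont, M.~Cucuringu, and H.~Tyagi. Ranking and synchronization from pairwise measurements via SVD. \emph{J. Mach. Learn. Res.}, 22, 2021.

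\bibitem{GS58} U.~Grenander and G.~Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HLX26} R.~Han, Y.~Luo, and Y.~Xu. Bradley--Terry model under general comparison graphs. arXiv:2610.06237, 2026.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{HLBH17} X.~Huang, Z.~Liang, C.~Bajaj, and Q.~Huang. Translation synchronization via truncated least squares. In \emph{NeurIPS}, 2017.

\bibitem{HL26} V.~Huroyan and G.~Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502, 2026.

\bibitem{JLYY11} X.~Jiang, L.-H.~Lim, Y.~Yao, and Y.~Ye. Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.}, 127, 2011.

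\bibitem{LMS26} D.~Lee, A.~Makur, and J.~Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.

\bibitem{LS22} G.~Lerman and Y.~Shi. Robust group synchronization via cycle-edge message passing. \emph{Found. Comput. Math.}, 22, 2022.

\bibitem{LSL24} S.~Li, Y.~Shi, and G.~Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. arXiv:2407.04260, 2024.

\bibitem{LG01} C.~List and R.~E.~Goodin. Epistemic democracy: generalizing the Condorcet jury theorem. \emph{J. Polit. Philos.}, 9, 2001.

\bibitem{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34, 2006.

\bibitem{S11} A.~Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.}, 30, 2011.

\bibitem{SS11} D.~A.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.

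\bibitem{T12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem{YM26} Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

\bibitem{ZL23} Z.~S.~Zhong and S.~Ling. Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808, 2023.

\end{thebibliography}
\end{document}
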